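# Near-Optimal Local Policies for Multi-Agent Reinforcement Learning with Submodular Trajectory Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents with decoupled dynamics that share a monotone submodular reward on their joint trajectory. Zolfimoselo, Geroliminis and Kamgarpour gave a polynomial-time $\frac{1-c_m}{2-c_m}$-approximation for this problem, where $c_m$ is the pre-window curvature for a fixed window length $m$. We improve this factor for every $c_m<1$. Our factor $\alpha(c_m)$ is explicit and satisfies
$$\alpha(c_m)\ \ge\ \max\Big\{1-e^{-(1-c_m)},\ \ 1-\tfrac1e-20\,c_m\,e^{-1/(2c_m)}\Big\}.$$
It is attained, up to estimation error, by local policies with memory $2m$. Neither local policies nor, under a standard complexity assumption, polynomial-time algorithms can guarantee more than $1-1/e$. The factor is therefore optimal at $c_m=0$, and its distance from optimality is exponentially small in $1/c_m$. The main tool is a stage reward that conditions each visit on the future visits of sampled trajectories. We also prove that local policies with memory $2m$ and factor $1-1/e$ exist whenever $c_m\le0.204$.

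## 1 Introduction

Dynamic programming applies to a Markov decision process (MDP) because its rewards add up over time. Coverage and monitoring tasks lack this property: an observation is worth less if a teammate makes it too, or if it was made a moment ago. A monotone submodular function of the team's visits models both effects. An optimal policy may then need the full history of every agent.

Zolfimoselo, Geroliminis and Kamgarpour [1] showed that short local histories suffice for a constant-factor approximation when old visits have limited influence. They measure this influence by the pre-window curvature $c_m$. Their algorithm, Greedy Windowed Policy Optimization (GWPO), has factor $\frac{1-c_m}{2-c_m}$ [1, Theorem 2].

This factor reflects two losses. Fixing the agents one at a time caps it at $1/2$, and ignoring old visits costs a further term linear in $c_m$. In this paper, we raise the cap to the optimal value $1-1/e$ and make the second loss exponentially small in $1/c_m$.

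### 1.1 Related Work

**Submodular maximization.** Continuous greedy achieves $1-1/e$ under a matroid constraint, and $1-e^{-q}$ for assignment problems with $q$-approximable subproblems [2]. The constant $1-1/e$ is optimal [3]. It is also achieved by non-oblivious local search [4] and by reweighted gradient ascent [5]. We borrow three devices from this literature:

- the Poisson process of [6];
- the exponential weights of [4, 5];
- the idea, familiar from total-curvature analyses [7], of crediting a solution with the value it adds to the optimum.

**Submodular RL.** Without restrictions on the reward, even one agent admits no efficient constant-factor approximation under standard assumptions [8]. For one agent and horizon $H$, Rohwedder and Zenklusen [9] obtain an $O(H^\varepsilon)$-approximation in polynomial time and an $O(\log H)$-approximation in quasi-polynomial time.

**Submodular multi-agent RL.** Kumar et al. [10] gave early guarantees for decentralized planning with submodular rewards. Chen et al. [11] obtain $1/2$ for time-additive rewards. Liu et al. [12] analyze mirror ascent in open systems, with factors $1/2$ and $1/3$. Zhang et al. [13] reach $1-1/e$ for online coordination without controlled dynamics. The closest work is [1], from which we take the model, the curvature and the history-augmented states. To our knowledge, its guarantee is the best previous one for this model.

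The windowed rewards of [1] solve each agent's subproblem within a factor $1-c_m$. In view of [2], one should therefore expect the factor $1-e^{-(1-c_m)}$. We obtain it as a special case. Our main contribution is to go beyond it.

### 1.2 Contributions

1. We introduce a look-ahead score for trajectories and bound it from both sides (Lemma 1). In these bounds, curvature multiplies only residual marginal gains, not the value of the trajectory.
2. We give an algorithm with factor $\alpha(c_m)$ that runs in polynomial time for fixed $m$ and uses memory $2m$ (Theorem 2). With the same memory $m$ as GWPO, it has factor $1-e^{-(1-c_m)}$.
3. For $c_m\le1-\sqrt{1-1/e}$, we show that the worst-case ratio between the best local policy with memory $2m$ and the best global policy is exactly $1-1/e$ (Theorem 3).

## 2 Problem Setting

This section fixes notation and recalls the model of [1].

### 2.1 Notation

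Let $[n]=\{1,\dots,n\}$. Given a finite state space $\mathcal S$ and a horizon $H$, a *visit* is an element of $\mathcal V=\{0,\dots,H\}\times\mathcal S$. For $X\subseteq\mathcal V$ and any integers $t,t'$, put
$$X_{t:t'}=\{(u,s)\in X:t\le u\le t'\},\qquad X_t=X_{t:t}.$$
In particular, $X_t=\emptyset$ when $t<0$ or $t>H$.

### 2.2 Submodular Multi-Agent MDP

The reward $F:2^{\mathcal V}\to\mathbb R_{\ge0}$ satisfies $F(\emptyset)=0$ and is monotone submodular. That is, the marginal gain $\Delta(X\mid Z)=F(X\cup Z)-F(Z)$ is nonnegative and nonincreasing in $Z$. We write $R=\max_{v}F(\{v\})$ and assume $R>0$.

There are $N$ agents with a common finite action set $\mathcal A$. Their initial states are independent. Given the past and the joint action, they move independently, agent $i$ according to $P_{i,t}(\cdot\mid s_{i,t},a_{i,t})$. The trajectory of agent $i$ is $\tau_i=\{(t,s_{i,t}):0\le t\le H\}$.

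**Histories and policies.** A *global* policy may use the histories of all agents. For a memory length $M\ge0$, the *augmented state* of agent $i$ is $\tilde s_{i,t}=(s_{i,\max(t-M,0)},\dots,s_{i,t})$. The class $\boldsymbol\Pi^{\rm loc}_M$ consists of the joint policies in which each agent independently draws its action from a distribution $\pi_{i,t}(\cdot\mid\tilde s_{i,t})$.

**Problem statement.** The return of a joint policy is $J(\boldsymbol\pi)=\mathbb E\,F(\bigcup_i\tau_i)$. We compare with an optimal global policy $\boldsymbol\pi^*$, whose return is $J^*\le N(H+1)R$. The dynamics and initial distributions are known. Evaluations of $F$, elementary random draws and real arithmetic have unit cost.

## 3 Hardness and Curvature

We first identify the best factor one can hope for, and then define the factor we achieve.

### 3.1 The Barrier at $1-1/e$

Maximum coverage is the special case in which $H=1$ and each agent's action selects a set. By Feige's theorem [3], no randomized polynomial-time algorithm guarantees a constant factor above $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Local policies face the same barrier unconditionally.

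**Proposition 1.** *For every $\varepsilon>0$, there is an instance with a time-additive reward in which every local policy, of any memory, has return at most $(1-1/e+\varepsilon)J^*$.*

The proof is a balls-into-bins construction, given in Appendix A.

### 3.2 Pre-Window and Effective Curvature

**Definition 1** ([1]). The *pre-window curvature* $c_m$ is the least $c\ge0$ such that
$$\Delta(X\mid B\cup Z)\ge(1-c)\,\Delta(X\mid Z)\tag{1}$$
for all $t$, all singletons $X\subseteq\mathcal V_t$, all $B\subseteq\mathcal V_{0:t-m-1}$ and all $Z\subseteq\mathcal V$.

Adding elements one at a time extends (1) to every $X\subseteq\mathcal V_t$. Time-additive rewards have $c_m=0$, so both barriers above already hold at zero curvature.

**Definition 2.** For $c\in(0,1]$, the *effective curvature* $\hat c$ and the factor $\alpha(c)$ are
$$\hat c=\frac{7c}{6+\exp\!\big((1-c)^3/(2c)\big)},\qquad \alpha(c)=1-e^{-(1-\hat c)}.$$
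We set $\alpha(0)=1-1/e$.

**Proposition 2.** *For $0<c<1$,*
$$\alpha(c)>1-e^{-(1-c)}>\frac{1-c}{2-c}\qquad\text{and}\qquad\alpha(c)\ge1-\frac1e-20\,c\,e^{-1/(2c)}.$$

This is also proved in Appendix A.

## 4 Algorithms and Analysis

We first define a score that each agent can optimize by dynamic programming. We then show that a policy has high return if its average score is close to that of $\boldsymbol\pi^*$. Finally, we find such a policy by no-regret learning.

Throughout, we fix $m$ and a number $c\in[c_m,1)$, and write
$$q=1-c,\qquad\kappa=c/q=1/q-1.$$

### 4.1 Look-Ahead Score

For sets $Z\subseteq Y\subseteq\mathcal V$ and an integer $u$, let $Y^u=Z\cup Y_{u:H}$. This set agrees with $Z$ before time $u$ and with $Y$ from time $u$ on. The *look-ahead score* of a trajectory $X$ is
$$\Psi(X;Z,Y)=\sum_{t=0}^H\Delta\big(X_t\mid X_{t+1:t+M}\cup Y^{t+m+1}\big).\tag{2}$$

Term $t$ lies in $[0,R]$ and is determined by the augmented state at time $\min(t+M,H)$. We pay it at that time. For fixed $Z$ and $Y$, the score is then a sum of stage rewards in the agent's augmented MDP, with total at most $b=(H+1)R$.

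**Lemma 1.** *Suppose that $M=2m$, or that $M=m$ and $Y=Z$. For any trajectories $X,\tau_1,\dots,\tau_N$, with $O=\bigcup_i\tau_i$,*
$$\Psi(X;Z,Y)\le\Delta(X\mid Z)+\kappa\,\Delta(X\mid Y),\tag{3}$$
$$\sum_{i}\Psi(\tau_i;Z,Y)\ge\Delta(O\mid Z)-\kappa\,\Delta(Y\mid O\cup Z).\tag{4}$$

*Proof sketch.* Both bounds follow by revealing $Y$ backward in time. For (3), we track its effect on a sliding segment of $X$. For (4), we interleave $Y$ with $O$ at lag $m$. See Appendix B.

For $Y=Z$, the lemma gives the familiar loss of a factor $1-c$. The gain comes from taking $Y$ larger. The error in (3) is small when $Y$ leaves little for our own trajectories to collect. The error in (4) is small when $Y$ adds little to the optimum.

### 4.2 Trajectory Pools

Fix $\boldsymbol\pi\in\boldsymbol\Pi^{\rm loc}_M$. Give each agent $i$ an independent Poisson clock of rate one, and draw a fresh trajectory from $\pi_i$ whenever it rings. The *pool* $W(x)\subseteq\mathcal V$ is the union of all trajectories drawn by clock time $x\ge0$. Clock time is unrelated to the time steps of the MDP.

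Let $(\tau_i^*)_i\sim\boldsymbol\pi^*$ and $(\tau_i)_i\sim\boldsymbol\pi$ be independent of each other and of the pool. For $x\le y$, define the *score gap*
$$\Gamma(x,y)=\sum_i\mathbb E\big[\Psi(\tau_i^*;W(x),W(y))-\Psi(\tau_i;W(x),W(y))\big].$$

We average this gap using two parameters, $\lambda\in[0,1]$ and $\theta\ge0$. Put
$$\gamma=1-c\Big(1-\lambda+\frac{\lambda e^{-\theta}}2\Big),\qquad\sigma=\lambda\kappa\Big(\frac{\theta+1}{q}+\frac{3-e^{-\theta}}2\Big).\tag{5}$$
We call $(\lambda,\theta)$ *admissible* if
$$(1+\sigma)(1-e^{-\gamma})\le\gamma.\tag{6}$$
The pair $(0,0)$ is always admissible and gives $\gamma=1-c$.

Writing $x_z=x+z/q$, define a measure $\omega$ on pairs $x\le y$ by
$$\int\varphi\,d\omega=\int_0^1e^{\gamma(x-1)}\,(\mathcal L\varphi)(x)\,dx,$$
where
$$(\mathcal L\varphi)(x)=(1-\lambda)q\,\varphi(x,x)+\frac\lambda2\int_\theta^{\theta+2}\!\varphi(x,x_z)\,dz+\frac{\lambda c}2\int_0^\theta e^{z-\theta}\varphi(x_z,x_z)\,dz.$$
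Its total mass $|\omega|$ lies in $(0,3/2]$. Sampling from $\omega/|\omega|$ requires only uniform and truncated exponential variables.

**Lemma 2.** *Let $(\lambda,\theta)$ be admissible. Suppose that $M=2m$, or that $M=m$ and $\lambda=0$. Then every $\boldsymbol\pi\in\boldsymbol\Pi^{\rm loc}_M$ satisfies*
$$J(\boldsymbol\pi)\ge(1-e^{-\gamma})J^*-\int\Gamma\,d\omega.$$

*Proof sketch.* Apply Lemma 1 with $Z=W(x)$ and $Y=W(y)$. The errors consist of a part that decays exponentially in $y-x$ and a part proportional to the rate at which the pool adds value to the optimum. The standard $1-1/e$ analysis discards this added value. We keep it, and (6) ensures that it pays for the second part. See Appendix C.

### 4.3 Simultaneous Policy Optimization

Look-Ahead Policy Optimization (LAPO) controls the score gap by running multiplicative weights at every augmented state, following Even-Dar, Kakade and Mansour [14].

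> **Algorithm 1: LAPO**
>
> **Input:** $m,M,c,\lambda,\theta$ and a number of rounds $K$.
>
> 1. Let $\boldsymbol\pi^1\in\boldsymbol\Pi_M^{\rm loc}$ be uniform, and set $\eta=b^{-1}\sqrt{8\ln|\mathcal A|/K}$.
> 2. For $k=1,\dots,K$:
>    - Draw $(x,y)\sim\omega/|\omega|$ and a fresh pool from $\boldsymbol\pi^k$. Set $\Psi^k=\Psi(\,\cdot\,;W(x),W(y))$.
>    - For each agent $i$, compute by backward induction the action values $Q^k_{i,t}$ of $\pi_i^k$ under the stage rewards of $\Psi^k$.
>    - For all $i,t,\tilde s$, set $\pi^{k+1}_{i,t}(a\mid\tilde s)\propto\pi^k_{i,t}(a\mid\tilde s)\exp\big(\eta\,Q^k_{i,t}(\tilde s,a)\big)$.
> 3. For each $k\in[K]$, estimate $J(\boldsymbol\pi^k)$ from $K$ fresh rollouts. Return the policy $\bar{\boldsymbol\pi}$ with the largest estimate.

Pools are needed only in training, so the returned randomized policies run without communication. The expected computation time is
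$$O\Big(KN(H+1)\big(|\mathcal S|^{M+2}|\mathcal A|+(\theta+2)/q+K\big)\Big).$$

**Theorem 1.** *Let $\delta\in(0,1)$. Under the hypotheses of Lemma 2, with probability at least $1-\delta$,*
$$J(\bar{\boldsymbol\pi})\ge(1-e^{-\gamma})J^*-4N(H+1)^2R\sqrt{\frac{\ln(4K|\mathcal A|/\delta)}{K}}.$$

Choosing the parameters gives our main result.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that does not need to know $c_m$ and, with probability at least $1-\delta$, returns*

*(i) a policy $\bar{\boldsymbol\pi}\in\boldsymbol\Pi^{\rm loc}_{2m}$ with $J(\bar{\boldsymbol\pi})\ge\alpha(c_m)\,J^*-\epsilon R$;*

*(ii) a policy $\bar{\boldsymbol\pi}'\in\boldsymbol\Pi^{\rm loc}_{m}$ with $J(\bar{\boldsymbol\pi}')\ge\big(1-e^{-(1-c_m)}\big)J^*-\epsilon R$.*

*Its expected computation time is polynomial in $N$, $H$, $|\mathcal S|^{m+1}$, $|\mathcal A|$, $1/\epsilon$ and $\ln(1/\delta)$.*

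The assumptions, the benchmark $J^*$ and the type of additive error are those of [1, Theorem 2]. Both parts strictly improve its factor whenever $c_m<1$. For time-additive rewards, taking $m=0$ gives local Markov policies with the optimal factor $1-1/e$. This also improves the factor $1/2$ of [11] for known dynamics, since each state can be made to record the preceding state-action pair.

*Proof sketch of Theorems 1 and 2.* Because the dynamics are decoupled, each agent has vanishing average regret even against its own behavior under $\boldsymbol\pi^*$. The average score gap is therefore at most a vanishing quantity, and Lemma 2 applies. An explicit admissible pair has $\gamma=1-\hat c$, and a grid search over $c$ removes the need to know $c_m$. See Appendix D.

### 4.4 The Exact Factor for Small Curvature

If computation is not an issue, moderate curvature causes no loss at all.

**Theorem 3.** *If $c_m\le1-\sqrt{1-1/e}\approx0.2049$, then some $\boldsymbol\pi\in\boldsymbol\Pi^{\rm loc}_{2m}$ satisfies $J(\boldsymbol\pi)\ge(1-1/e)J^*$. The constant $1-1/e$ cannot be increased.*

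*Proof sketch.* Take local policies that match the augmented-state distributions of $\boldsymbol\pi^*$, and include an independent run of $\boldsymbol\pi^*$ in the set $Y$ of Lemma 1. See Appendix E.

## 5 Numerical Comparison

The table evaluates the proven factors, rounded down. It reports no simulations. The last column applies Theorem 1 with hand-picked parameters, whose admissibility can be checked from (5) and (6).

| $c_m$ | GWPO [1] | Theorem 2(ii) | Theorem 2(i) | Theorem 1, with $(\lambda,\theta)$ |
|---|---|---|---|---|
| 0 | 0.500 | 0.632 | 0.632 | 0.632, $(0,0)$ |
| 0.05 | 0.487 | 0.613 | 0.632 | 0.632, $(1,8)$ |
| 0.1 | 0.473 | 0.593 | 0.626 | 0.630, $(1,2.3)$ |
| 0.2 | 0.444 | 0.550 | 0.574 | 0.589, $(0.9,0)$ |
| 0.3 | 0.411 | 0.503 | 0.517 | 0.532, $(0.4,0)$ |
| 0.5 | 0.333 | 0.393 | 0.399 | 0.406, $(0.09,0)$ |

The traffic-monitoring reward of [1] with recovery rate $\beta$ has $c_m\le e^{-\beta(m+1)}$. As $\varepsilon\to0$, part (ii) certifies the factor $1-1/e-\varepsilon$ with memory $O(\beta^{-1}\ln(1/\varepsilon))$. Part (i) needs only $O(\beta^{-1}\ln\ln(1/\varepsilon))$. This matters because the memory appears in the exponent of the computation time.

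## 6 Conclusion

Conditioning on sampled future visits removes almost all of the loss caused by small pre-window curvature. The resulting polynomial-time guarantee is optimal at $c_m=0$ and within $20c_me^{-1/(2c_m)}$ of optimal otherwise.

We have not determined the best polynomial-time factor for $c_m>0$. In particular, Theorem 3 is an existence result, and we do not know whether a policy with its guarantee can be found efficiently. We also do not know whether memory $m$ suffices in Theorem 2(i).

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $n\ge2$, $N=n^2$, $H=1$ and $\mathcal S=[n]\times[n]$. Each agent starts in the first cell of a uniformly random row, and its action selects the cell of that row to which it moves. The reward is the number of cells occupied at time $1$.

The number $U$ of agents in a given row has mean $n$ and variance at most $n$. A global policy can occupy $\min(U,n)$ cells of that row. Hence
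$$J^*\ge n\,(n-\mathbb E|U-n|)\ge n^2(1-n^{-1/2}).$$

Under a local policy, the final cells of the agents are independent. Agent $i$ ends in cell $v$ with some probability $p_{iv}\le1/n$. Concavity of the logarithm gives $1-p_{iv}\ge(1-1/n)^{np_{iv}}$. So $v$ is occupied with probability at most $1-(1-1/n)^{nz_v}$, where $z_v=\sum_ip_{iv}$.

The numbers $z_v$ average to one, so Jensen's inequality bounds the return by $n^2\big(1-(1-1/n)^n\big)$. The ratio of the two bounds tends to $1-1/e$ as $n\to\infty$. ∎

### A.2 Proof of Proposition 2

The first inequality holds because $\hat c<c$, and the second because $e^{1-c}>2-c$. For the last, $(1-c)^3\ge1-3c$ gives $\hat c\le7e^{3/2}c\,e^{-1/(2c)}$. Since $\hat c\in[0,1]$, convexity gives
$$1-\frac1e-\alpha(c)=\frac{e^{\hat c}-1}{e}\le\Big(1-\frac1e\Big)\hat c.$$
Finally, $7e^{3/2}(1-1/e)<20$. ∎

## B Analysis of the Look-Ahead Score

We prove Lemma 1. Sums over $t$ and $u$ range over all integers, and each has finitely many nonzero terms. Note that $Y^u=Y$ for $u\le0$ and $Y^u=Z$ for $u>H$.

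### B.1 The Upper Bound (3)

First let $M=2m$. For $A\subseteq B$, the function $X\mapsto\Delta(X\mid A)-\Delta(X\mid B)$ is nondecreasing, because adding $v$ to $X$ changes it by $\Delta(v\mid A\cup X)-\Delta(v\mid B\cup X)\ge0$. Since $Y^{u+1}\subseteq Y^u$,
$$
\begin{aligned}
\Delta(X\mid Z)-\Delta(X\mid Y)&=\sum_u\big[\Delta(X\mid Y^{u+1})-\Delta(X\mid Y^u)\big]\\
&\ge\sum_u\big[\Delta(X_{u-m:u+m}\mid Y^{u+1})-\Delta(X_{u-m:u+m}\mid Y^u)\big].
\end{aligned}\tag{7}
$$

Let $d_u=\Delta(X_{u-m:u+m-1}\mid Y^u)$. Splitting off the first or the last time step of the segment gives
$$
\begin{aligned}
\Delta(X_{u-m:u+m}\mid Y^{u+1})&=d_{u+1}+\Delta(X_{u-m}\mid X_{u-m+1:u+m}\cup Y^{u+1}),\\
\Delta(X_{u-m:u+m}\mid Y^{u})&=d_u+\Delta(X_{u+m}\mid X_{u-m:u+m-1}\cup Y^u).
\end{aligned}
$$
The terms $d_u$ cancel in (7). Substituting $t=u-m$ in the first line and $t=u+m$ in the second, we obtain
$$\Delta(X\mid Z)-\Delta(X\mid Y)\ge\Psi(X;Z,Y)-\sum_t\Delta(X_t\mid X_{t-2m:t-1}\cup Y^{t-m}).$$

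The set $X_{0:t-1}\cup Y$ arises from $X_{t-2m:t-1}\cup Y^{t-m}$ by adding only visits in $\mathcal V_{0:t-m-1}$. By (1), the last sum is therefore at most
$$\frac1q\sum_t\Delta(X_t\mid X_{0:t-1}\cup Y)=\frac1q\,\Delta(X\mid Y).$$
Since $1/q-1=\kappa$, this proves (3).

Now let $M=m$ and $Y=Z$. Shifting indices gives
$$
\begin{aligned}
\Psi(X;Z,Z)&=\sum_t\Delta(X_{t:t+m}\mid Z)-\sum_t\Delta(X_{t+1:t+m}\mid Z)\\
&=\sum_t\Delta(X_{t-m:t}\mid Z)-\sum_t\Delta(X_{t-m:t-1}\mid Z)\\
&=\sum_t\Delta(X_t\mid X_{t-m:t-1}\cup Z).
\end{aligned}
$$
By (1), this is at most $\Delta(X\mid Z)/q$, which is (3). ∎

### B.2 The Lower Bound (4)

Let $C^t=O_{t:H}\cup Y^{t+m}$. Then $C^t=Z$ for $t>H$ and $C^t=O\cup Y$ for $t\le-m$. The conditioning set in term $t$ of $\Psi(\tau_i;Z,Y)$ is contained in $C^{t+1}$. Submodularity thus gives
$$\sum_i\Psi(\tau_i;Z,Y)\ge\sum_t\sum_i\Delta\big((\tau_i)_t\mid C^{t+1}\big)\ge\sum_t\Delta(O_t\mid C^{t+1}).\tag{8}$$

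Pass from $C^{t+1}$ to $C^t$ by adding first $O_t$ and then $Y_{t+m}$. Telescoping, with $u=t+m$ in the second sum, yields
$$F(O\cup Y)-F(Z)=\sum_t\Delta(O_t\mid C^{t+1})+\sum_u\Delta(Y_u\mid O_{u-m:H}\cup Y^{u+1}).$$
The left side equals $\Delta(O\mid Z)+\Delta(Y\mid O\cup Z)$. By (1) with $B=O_{0:u-m-1}$, the second sum is at most
$$\frac1q\sum_u\Delta(Y_u\mid O\cup Y^{u+1})=\frac1q\,\Delta(Y\mid O\cup Z).$$
Combining these facts with (8) proves (4). ∎

## C Analysis of the Trajectory Pools

Let $O=\bigcup_i\tau_i^*$, and define
$$f(x)=\mathbb EF(W(x)),\qquad g(x)=\mathbb EF(O\cup W(x)),\qquad D=g-f\ge0.$$
Then $f(0)=0$ and $g(0)=J^*$. The pool is a continuous-time Markov chain on the finite set $2^{\mathcal V}$. Hence $f$ and $g$ are smooth, with
$$f'(x)=\sum_i\mathbb E\,\Delta(\tau_i\mid W(x)),\qquad g'(x)=\sum_i\mathbb E\,\Delta(\tau_i\mid O\cup W(x)).\tag{9}$$
Because the pool only grows, $g'$ is nonnegative and nonincreasing.

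### C.1 An Integration Lemma

**Lemma 3.** *Let $\gamma>0$ and $\sigma\ge0$ be any numbers satisfying (6). Suppose that $\gamma D\le f'+\sigma g'+\zeta$ on $[0,1]$ for a continuous function $\zeta$. Then*
$$J(\boldsymbol\pi)\ge(1-e^{-\gamma})J^*-\int_0^1e^{\gamma(x-1)}\zeta(x)\,dx.$$

*Proof.* We first show that $J(\boldsymbol\pi)\ge f(1)$. Fix the trajectories contributed by all agents other than $i$. By submodularity, the expected reward after adding $j$ independent trajectories from $\pi_i$ is concave in $j$. By Jensen's inequality, replacing a Poisson number of them, with mean one, by exactly one cannot lower the expectation. Doing this for each agent in turn transforms $f(1)$ into $J(\boldsymbol\pi)$, since local policies generate independent trajectories.

Next, write the hypothesis as $f'+\gamma f\ge\gamma g-\sigma g'-\zeta$. Multiply by $e^{\gamma(x-1)}$ and integrate over $[0,1]$. The left side gives $f(1)$. Integrating the term $\gamma g$ by parts, we get
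$$f(1)\ge(1-e^{-\gamma})J^*+\int_0^1w(x)g'(x)\,dx-\int_0^1e^{\gamma(x-1)}\zeta(x)\,dx,$$
where $w(x)=1-(1+\sigma)e^{\gamma(x-1)}$.

Both $w$ and $g'$ are nonincreasing, so Chebyshev's integral inequality gives $\int_0^1wg'\ge\int_0^1w\cdot\int_0^1g'$. This product is nonnegative, because $g'\ge0$ and (6) says exactly that $\int_0^1w\ge0$. ∎

### C.2 Proof of Lemma 2

Take $Z=W(x)$ and $Y=W(y)$. Apply (3) to each $\tau_i$ and (4) to $(\tau_i^*)_i$. Taking expectations and using (9),
$$D(x)\le f'(x)+\kappa f'(y)+\kappa\big(g(y)-g(x)\big)+\Gamma(x,y).\tag{10}$$
For $y=x$, this becomes
$$qD(x)\le f'(x)+q\,\Gamma(x,x).\tag{11}$$
Inequality (11) uses only $Y=Z$, so it also holds when $M=m$. If $\lambda=0$, then (11) and Lemma 3 finish the proof. Assume from now on that $M=2m$, and fix $x\in[0,1]$.

*Step 1 (decay of $D$).* For $z\ge0$, inequality (11) at $x_z$ and the bound $g'(x_z)\le g'(x)$ give
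$$\frac{d}{dz}D(x_z)=\frac{g'(x_z)-f'(x_z)}q\le\frac{g'(x)}q-D(x_z)+\Gamma(x_z,x_z).$$
Multiplying by $e^{z-\theta}$ and integrating over $[0,\theta]$,
$$D(x_\theta)\le e^{-\theta}D(x)+\frac{1-e^{-\theta}}q\,g'(x)+\int_0^\theta e^{z-\theta}\,\Gamma(x_z,x_z)\,dz.\tag{12}$$

*Step 2 (averaging over the larger pool).* Since $f'=g'-D'$ and $D\ge0$,
$$\frac12\int_\theta^{\theta+2}f'(x_z)\,dz\le g'(x)+\frac q2\big(D(x_\theta)-D(x_{\theta+2})\big)\le g'(x)+\frac q2D(x_\theta).$$
Concavity of $g$ gives
$$\frac12\int_\theta^{\theta+2}\big(g(x_z)-g(x)\big)\,dz\le\frac{\theta+1}q\,g'(x).$$
Average (10) over $y=x_z$ with $z$ uniform on $[\theta,\theta+2]$. Using $\kappa q=c$, we find
$$D(x)\le f'(x)+\kappa\Big(1+\frac{\theta+1}q\Big)g'(x)+\frac c2D(x_\theta)+\frac12\int_\theta^{\theta+2}\Gamma(x,x_z)\,dz.$$

*Step 3 (combining the bounds).* Substituting (12) gives
$$
\begin{aligned}
\Big(1-\frac{ce^{-\theta}}2\Big)D(x)\le{}&f'(x)+\kappa\Big(\frac{\theta+1}q+\frac{3-e^{-\theta}}2\Big)g'(x)\\
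&+\frac12\int_\theta^{\theta+2}\Gamma(x,x_z)\,dz+\frac c2\int_0^\theta e^{z-\theta}\,\Gamma(x_z,x_z)\,dz.
\end{aligned}
$$
Add $\lambda$ times this inequality to $1-\lambda$ times (11). By (5), the result is
$$\gamma D(x)\le f'(x)+\sigma g'(x)+(\mathcal L\Gamma)(x).$$
Lemma 3 with $\zeta=\mathcal L\Gamma$ completes the proof. ∎

## D Analysis of Simultaneous Policy Optimization

### D.1 Proof of Theorem 1

We use the following regret bound [15, Theorem 2.2]. For any sequence $Q^1,\dots,Q^K\in[0,b]^{\mathcal A}$, the multiplicative-weights distributions $p^k$, started from the uniform distribution with our step size $\eta$, satisfy
$$\sum_{k=1}^K\big(Q^k(a)-\langle p^k,Q^k\rangle\big)\le b\sqrt{K\ln|\mathcal A|/2}\qquad\text{for all }a\in\mathcal A.\tag{13}$$
Put $\chi=Nb\sqrt{\ln(4K|\mathcal A|/\delta)/K}$.

*Step 1 (regret against the global optimum).* Fix a realization of the algorithm, and let
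$$G_k=\sum_i\Big(\mathbb E_{\boldsymbol\pi^*}\Psi^k(\tau_i^*)-\mathbb E_{\pi_i^k}\Psi^k(\tau_i)\Big)\in[-Nb,Nb].$$
Let $r^k_t$ be the stage rewards of $\Psi^k$. Let $V^k_{i,t}$ be the value function of $\pi_i^k$, with $V^k_{i,H}=r^k_H$.

Under $\boldsymbol\pi^*$, the next state of agent $i$ has law $P_{i,t}(\cdot\mid s_{i,t},a_{i,t})$ given the entire joint past and the joint action. Hence
$$\mathbb E_{\boldsymbol\pi^*}Q^k_{i,t}(\tilde s_{i,t},a_{i,t})=\mathbb E_{\boldsymbol\pi^*}\big[r^k_t(\tilde s_{i,t})+V^k_{i,t+1}(\tilde s_{i,t+1})\big].$$
The initial distribution does not depend on the policy, so telescoping gives
$$G_k=\sum_i\sum_{t=0}^{H-1}\mathbb E_{\boldsymbol\pi^*}\big[Q^k_{i,t}(\tilde s_{i,t},a_{i,t})-V^k_{i,t}(\tilde s_{i,t})\big].$$
The distribution in this expectation is the same for every $k$. Summing over $k$ and applying (13) at each $(i,t,\tilde s)$, we get $\frac1K\sum_kG_k\le H\chi/\sqrt2$.

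*Step 2 (from regret to return).* Let $\bar G_k$ be the conditional expectation of $G_k$ given rounds $1,\dots,k-1$. By construction, $|\omega|\bar G_k=\int\Gamma\,d\omega$, where $\Gamma$ is the score gap of $\boldsymbol\pi^k$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\frac1K\sum_k(\bar G_k-G_k)\le\sqrt2\,\chi.$$
On this event, Lemma 2 and $|\omega|\le3/2$ give
$$\max_kJ(\boldsymbol\pi^k)\ge\frac1K\sum_kJ(\boldsymbol\pi^k)\ge(1-e^{-\gamma})J^*-\frac32\Big(\frac H{\sqrt2}+\sqrt2\Big)\chi.$$

*Step 3 (selection).* Each rollout has reward in $[0,Nb]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $K$ estimates have error at most $\chi/\sqrt2$. The selection then loses at most $\sqrt2\chi$. The total loss is at most $(1.07H+3.54)\chi\le4(H+1)\chi$, as claimed. ∎

### D.2 Explicit Parameters

**Lemma 4.** *For every $c\in(0,1)$, there is an explicit admissible pair with $\gamma=1-\hat c$ and $\theta\le1/(2c)$.*

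*Proof.* Let $\xi=q^3/(2c)$ and $\phi=7/(6+e^\xi)\in(0,1)$. Then $\hat c=c\phi$ and $\xi=\ln(7/\phi-6)$. Choose
$$(\lambda,\theta)=\begin{cases}\big(2(1-\phi),\,0\big)&\text{if }\phi\ge1/2,\\ \big(1,\,-\ln(2\phi)\big)&\text{if }\phi<1/2.\end{cases}$$
In both cases $\gamma=1-c\phi$. We claim that
$$\lambda\Big(\theta+\frac{5-e^{-\theta}}2\Big)\le\xi.\tag{14}$$

For $\phi\ge1/2$, the claim reads $\ln(7/\phi-6)-4(1-\phi)\ge0$. The derivative of the left side has the sign of $4\phi(7-6\phi)-7$, which changes once on $[1/2,1]$, from positive to negative. The minimum is thus at an endpoint. The endpoint values are $\ln8-2>0$ and $0$.

For $\phi<1/2$, the claim reads $\phi+\ln(14-12\phi)\ge5/2$. The left side is concave. Its values at $0$ and $1/2$ are $\ln14$ and $\frac12+\ln8$, and both exceed $5/2$.

This proves (14), which also gives $\theta\le\xi\le1/(2c)$. By (5), (14) and $q\le1$,
$$\sigma\le\frac{c}{q^2}\,\xi=\frac q2\le\frac\gamma2.$$
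Finally, $(1+\gamma/2)(1-e^{-\gamma})\le\gamma$ is equivalent to $\tanh(\gamma/2)\le\gamma/2$. Hence (6) holds. ∎

### D.3 Proof of Theorem 2

The function $\alpha$ is continuous on $[0,1]$ and continuously differentiable on $(0,1]$, and its derivative tends to zero at $0$. It is therefore Lipschitz with some absolute constant $L\ge1$. Also $\alpha(1)=0$.

Let $n=\lceil3LN(H+1)/\epsilon\rceil$. For each $c\in\{1/n,\dots,(n-1)/n\}$, run LAPO with $M=2m$ and the parameters of Lemma 4. Choose $K$ so that the error in Theorem 1 is at most $\epsilon R/3$ with failure probability $\delta/4$.

Estimate the returns of all outputs by rollouts, to accuracy $\epsilon R/6$ with total failure probability $\delta/4$, and return the best. Since $\theta\le n/2$ and $1/q\le n$ in every run, the expected time is polynomial as stated.

If $c_m>1-1/n$, then $\alpha(c_m)J^*\le LJ^*/n\le\epsilon R$, so (i) is trivial. Otherwise some grid point $c$ lies in $[c_m,c_m+1/n]$. Theorem 1 applies to that run, and $\alpha(c)J^*\ge\alpha(c_m)J^*-\epsilon R/3$. The grid, the run and the selection each lose at most $\epsilon R/3$. This proves (i) with probability at least $1-\delta/2$.

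For (ii), repeat the argument with $M=m$ and $(\lambda,\theta)=(0,0)$, replacing $\alpha$ by the $1$-Lipschitz function $c\mapsto1-e^{-(1-c)}$. A union bound completes the proof. ∎

## E Proof of Theorem 3

Let $c=c_m$ and $M=2m$. As in [1], define
$$\pi_{i,t}(a\mid\tilde s)=\Pr\nolimits_{\boldsymbol\pi^*}(a_{i,t}=a\mid\tilde s_{i,t}=\tilde s),$$
with an arbitrary choice on null events. The dynamics are decoupled, so induction on $t$ shows that $\tilde s_{i,t}$ has the same law under $\pi_i$ and under $\boldsymbol\pi^*$. The score is a sum of functions of augmented states. Consequently,
$$\mathbb E\,\Psi(\tau_i;Z,Y)=\mathbb E\,\Psi(\tau_i^*;Z,Y)\qquad\text{for all fixed }Z\subseteq Y.$$
Lemma 1 therefore gives, for all fixed $Z\subseteq Y$,
$$\mathbb E\big[\Delta(O\mid Z)-\kappa\,\Delta(Y\mid O\cup Z)\big]\le\sum_i\mathbb E\big[\Delta(\tau_i\mid Z)+\kappa\,\Delta(\tau_i\mid Y)\big].\tag{15}$$

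Let $O'$ be a copy of $O$ that is independent of everything else. Apply (15) with $Z=W(x)$ and $Y=W(x)\cup O'$, and take expectations. By (9),
$$D(x)\le f'(x)+\kappa g'(x)+\kappa\,\mathbb E\,\Delta(O'\mid O\cup W(x)).$$

Apply (15) again with $Z=Y=O'\cup W(x)$. Since $O$ and $O'$ are exchangeable,
$$\mathbb E\,\Delta(O'\mid O\cup W(x))=\mathbb E\,\Delta(O\mid O'\cup W(x))\le g'(x)/q.$$

Together these give $D\le f'+\sigma g'$ with $\sigma=\kappa(1+1/q)=q^{-2}-1$. For this $\sigma$ and $\gamma=1$, condition (6) reads $q^2\ge1-1/e$, which is our hypothesis. Lemma 3 with $\zeta=0$ yields $J(\boldsymbol\pi)\ge(1-1/e)J^*$. Proposition 1 shows that the constant cannot be increased. ∎
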